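\documentclass{article}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[body={15cm,23cm},top=2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbf{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fm}{\lfloor m^2/4\rfloor}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Approximating rank minimization by an $\ell_0$ composite problem costs
$\Theta(\eps^{-\fm})$ local minimizers in the worst case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\emph{\textbf{Abstract}
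Feng and Wu proved that all critical points of a convex function plus an $\ell_0$ composite penalty with convex kernels are local minimizers, and that this fails for the rank. We determine what it costs to bring rank minimization within reach of their theorem. Consider a continuous loss plus the rank on the spectral unit ball of $m\times n$ matrices, $m\le n$, and suppose that the largest rank $r$ of a global minimizer satisfies $0<r<m$. For small $\eps$, every level-bounded $\ell_0$ composite problem that approximates the epigraph of this problem within $\eps$ has at least $(c/\eps)^{r(m-r)}$ local minimizers with distinct supports, where $c>0$ depends on the loss. Weights and auxiliary variables are allowed. Conversely, we construct an $\ell_0$ composite penalty without auxiliary variables that approximates the rank within $\eps$ and gives every strictly convex loss $O(\eps^{-\fm})$ local minimizers. For fixed $m$ and $n$, the worst-case order is therefore exact. For convex losses whose optimal value drops from rank $r-1$ to rank $r$, the lower bound extends to every level-bounded, lower semicontinuous, integer-valued approximation of the rank whose critical points are local minimizers under all linear perturbations.}

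\section{Introduction}

The rank of a matrix counts its nonzero singular values, and it plays the role for matrices that the $\ell_0$ ``norm'' plays for vectors. This paper compares the rank regularized problem
\begin{equation}\label{rankmodel}
\min_{A\in\R^{m\times n}} F(A):=F_1(A)+\rank A+\delta_{\B}(A),
\end{equation}
where $2\le m\le n$, the loss $F_1$ is real-valued and $\B$ is the unit ball of the spectral norm, with the $\ell_0$ composite problem
\begin{equation}\label{model}
\min_{x\in\R^N} f(x):=f_1(x)+\sum_{i:\,g_i(x)\neq0}w_i+\delta_X(x).
\end{equation}
Here $\delta$ denotes an indicator function. We call $f$ an \emph{$\ell_0$ composite function} if
\begin{itemize}
\item $f_1$ is proper, lower semicontinuous (lsc) and convex, and $X$ is closed and convex;
\item $g:\R^N\to\R^M$ is continuous, each kernel $\{x:g_i(x)=0\}$ is convex, and each $w_i>0$;
\item $f$ is level-bounded, that is, its sublevel sets are bounded.
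\end{itemize}

For unit weights the penalty is $\|g(x)\|_0$. In this case, and for $f_1$ continuous with open domain, Feng and Wu \cite[Theorem 3.1]{FW} proved that every critical point of $f$ is a local minimizer. A separable case had appeared in \cite{Bao}, and the description of local minimizers by convex subproblems is found in \cite{Nik}. Stationary points of further composite cardinality penalties are treated in \cite{ZXQ}. Feng and Wu also gave a $2\times2$ rank regularized problem with a critical point that is not a local minimizer \cite[Example 4.4]{FW}. Since $\rank A=\|\sigma(A)\|_0$ and the singular values are continuous, the only hypothesis that the rank violates is the convexity of the kernels.

There are several ways to deal with this difficulty. Under restricted isometry or conditioning assumptions, one can control the critical points of nonconvex relaxations and factorizations \cite{Olsson,MZ}. One can also pass to Lipschitz surrogates that are equivalent at the level of global minimizers \cite{LBP}. In general, even second-order optimality over matrices of bounded rank is NP-hard to verify \cite{YGY}. An exact reformulation by finitely many convex subproblems is ruled out: Lubin, Vielma and Zadik \cite{LVZ} showed, by their midpoint lemma, that the matrices of rank at most one have no mixed-integer convex representation.

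These results leave an approximate repair open. One may replace \eqref{rankmodel} by a nearby problem of the form \eqref{model}, possibly in more variables, and apply the theorem of \cite{FW} to it. The conclusion that an algorithm has reached a local minimizer is informative when there are few local minimizers. We therefore ask whether such a repair exists, and how many local minimizers it must create. We know of no earlier bound on this number.

Section~\ref{lower} shows that accuracy $\eps$ forces $\Omega(\eps^{-r(m-r)})$ local minimizers when $F_1$ is continuous and the largest rank $r$ of a global minimizer satisfies $0<r<m$. Section~\ref{upper} constructs a repair with $O(\eps^{-\fm})$ local minimizers for every strictly convex loss. For fixed $m,n$, the two orders agree at $r=\lfloor m/2\rfloor$. Section~\ref{beyond} replaces the hypotheses of \cite{FW} by their conclusion, and proves a lower bound of the same order for integer-valued penalties and convex losses that improve from rank $r-1$ to rank $r$.

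\section{Notations}

For matrices, $\|\cdot\|$ is the spectral norm and $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values. Distances and Lipschitz constants refer to this norm. Put
\[
\mathcal R_r:=\{A\in\B:\rank A\le r\},\qquad v_r:=\inf_{\mathcal R_r}F_1 .
\]
A point $x$ is critical for $f$ if $0\in\partial f(x)$, where $\partial$ is the limiting subdifferential \cite{RW}. We write $\supp_g(x):=\{i:g_i(x)\ne0\}$ and $w(\omega):=\sum_{i\in\omega}w_i$. As in \cite{FW}, each $\omega\subseteq\{1,\dots,M\}$ defines a convex subproblem
\[
(\mathrm Q_\omega)\qquad \min\{f_1(x): x\in X,\ \supp_g(x)\subseteq\omega\}.
\]

Let $\Pi:\R^N\to\R^{m\times n}$ be linear. We call $(f,\Pi)$ an \emph{$(\eps,\eta)$-model} of $F$ if
\begin{itemize}
\item[(M1)] for every $A\in\B$ there is an $x$ with $\|\Pi x-A\|\le\eps$ and $f(x)\le F(A)+\eta$;
\item[(M2)] for every $x\in\dom f$ there is an $A\in\B$ with $\|\Pi x-A\|\le\eps$ and $F(A)\le f(x)+\eta$.
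\end{itemize}
Thus the projected epigraph of $f$ and the epigraph of $F$ differ by at most $\eps$ in position and $\eta$ in value. The dimension $N$ is unrestricted, and all the data of $f$ may depend on $F_1$. A \emph{model of the rank} is a model of $\rank+\delta_\B$.

For a given $r$, a set of matrices is \emph{$\delta$-flat} if $\sigma_{r+1}\big(\frac{A+A'}2\big)\le\delta$ for any two of its elements $A,A'$.

\section{An accurate $\ell_0$ composite model has many local minimizers}\label{lower}

\begin{theorem}\label{main}
Let $A^*$ be a global minimizer of $F$ of rank $r$, where $0<r<m$. Suppose that $\gamma,\Delta>0$ satisfy
\begin{itemize}
\item[\rm(H1)] $\sigma_r(A^*)\ge\gamma$;
\item[\rm(H2)] $F(A)\ge F(A^*)+\Delta$ whenever $\rank A>r$;
\item[\rm(H3)] $F_1(A)\le F_1(A^*)+\Delta/4$ whenever $A\in\B$ and $\|A-A^*\|\le\gamma/2$.
\end{itemize}
Let $0<\eps\le2^{-18}\gamma^2$ and $0\le\eta<\Delta/8$. If $f$ is an $\ell_0$ composite function and $(f,\Pi)$ is an $(\eps,\eta)$-model of $F$, then $f$ has at least
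\[
\big(2^{-18}\gamma^2/\eps\big)^{r(m-r)}
\]
local minimizers $x$ that have pairwise distinct supports and satisfy $\|\Pi x-A^*\|\ge\gamma^2/200$. In particular,
\[
M\ge r(m-r)\big(\log_2(\gamma^2/\eps)-18\big).
\]
\end{theorem}

Such constants $\gamma,\Delta$ exist whenever $F_1$ is continuous and $r$ is the largest rank of a global minimizer. Indeed, let $s>r$ and let $A_s$ minimize $F_1$ on $\mathcal R_s$. Then $v_s+s\ge F(A_s)\ge F(A^*)$, and equality throughout would make $A_s$ a global minimizer of rank $s$. So $\Delta:=\min_{s>r}(v_s+s)-F(A^*)$ is positive and satisfies (H2), and (H1) and (H3) hold for small $\gamma$.

Two lemmas precede the proof. Call $x$ a \emph{base} of $y\in\dom f$ if $x$ solves $(\mathrm Q_{\supp_g(y)})$. Many subproblems may share one solution, so it is not enough to count subproblems. The first lemma limits this sharing. Its part (a) is essentially one half of \cite[Theorem 3.3]{FW}.

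\begin{lemma}\label{base}
Let $f$ be an $\ell_0$ composite function.
\begin{itemize}
\item[\rm(a)] Every $y\in\dom f$ has a base. A base is a local minimizer of $f$ and is a base of itself.
\item[\rm(b)] If $x,x'$ are bases of $y,y'$ and $\supp_g(x)=\supp_g(x')$, then
\[
f\Big(\frac{y+y'}2\Big)\le f(y)+f(y')-f(x).
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) The feasible points of $(\mathrm Q_{\supp_g(y)})$ with $f_1\le f_1(y)$ form a nonempty closed subset of the bounded set $\{f\le f(y)\}$. Hence a solution $x$ exists. It also solves $(\mathrm Q_{\supp_g(x)})$, whose feasible set is smaller and contains $x$.

For $z\in X$ close to $x$, we have $\supp_g(z)\supseteq\supp_g(x)$ and $f_1(z)\ge f_1(x)-\min_iw_i$. If the inclusion is strict, this gives $f(z)\ge f(x)$. Otherwise $z$ is feasible for $(\mathrm Q_{\supp_g(x)})$ and has the same penalty as $x$, so again $f(z)\ge f(x)$.

(b) Let $\omega$ be the common support and $z=(y+y')/2$. Both $x$ and $x'$ solve $(\mathrm Q_\omega)$, so $f_1(x)=f_1(x')\le\min\{f_1(y),f_1(y')\}$. Therefore
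\[
f_1(z)\le\tfrac12\big(f_1(y)+f_1(y')\big)\le f_1(y)+f_1(y')-f_1(x).
\]
Since the kernels are convex, $\supp_g(z)\subseteq\supp_g(y)\cup\supp_g(y')$. Moreover $\omega\subseteq\supp_g(y)\cap\supp_g(y')$. Thus
\[
w(\supp_g(z))\le w(\supp_g(y))+w(\supp_g(y'))-w(\omega).
\]
As $z\in X$, the sum of the two inequalities is the claim.
\end{proof}

The second lemma concerns only the geometry of the matrices of rank $r$.

\begin{lemma}\label{patch}
Let $A^*\in\B$ have rank $r$, where $0<r<m$, and let $0<\gamma\le\sigma_r(A^*)$. There is a set $\mathcal S\subseteq\B$ of matrices of rank $r$, all within distance $\gamma/2$ of $A^*$, such that
\begin{itemize}
\item[\rm(a)] $\sigma_{r+1}\big(\frac{A+A^*}2\big)\ge\gamma^2/384$ for every $A\in\mathcal S$;
\item[\rm(b)] for $0<\delta\le2^{-17}\gamma^2$, every cover of $\mathcal S$ by $\delta$-flat sets has at least $(2^{-17}\gamma^2/\delta)^{r(m-r)}$ members.
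\end{itemize}
\end{lemma}

\begin{proof}
By orthogonal invariance, assume that $A^*$ has a positive diagonal $r\times r$ block $\Sigma$ in its upper left corner and vanishes elsewhere. The last $n-m$ columns of all $m\times n$ matrices below are zero, and we omit them. Note that $\gamma\le1$. Put
\[
\rho=\gamma/3,\quad W=(1-\rho^2)\Sigma,\quad k=\min\{r,m-r\},\quad l=\max\{r,m-r\},\quad D=kl .
\]
Let $\Omega\subseteq\R^{2D}$ be the set of pairs $(Y,Z)$ of $(m-r)\times r$ matrices that are both within distance $\rho/4$ of $\frac34\rho\,e_1e_1^T$. In particular, $\|Y\|,\|Z\|\le\rho$. Define $\mathcal S=\Phi(\Omega)$, where
\[
\Phi(Y,Z)=\begin{bmatrix}W^{1/2}\\ Y\end{bmatrix}\begin{bmatrix}W^{1/2}&Z^T\end{bmatrix}
=\begin{bmatrix}W&W^{1/2}Z^T\\ YW^{1/2}&YZ^T\end{bmatrix}.
\]
Both factors have rank $r$ and norm at most one. Splitting $\Phi(Y,Z)-A^*$ into its diagonal and off-diagonal blocks bounds its norm by $\rho^2+\rho\le\gamma/2$.

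We need one estimate for both parts. Consider a matrix
\[
H=\begin{bmatrix}H_{11}&W^{1/2}Z^T\\ YW^{1/2}&H_{22}\end{bmatrix},
\qquad H_{11}\succeq W\text{ diagonal},\quad \|Y\|,\|Z\|\le\rho,
\]
and let $H/H_{11}$ be its Schur complement. Since $W\succeq\frac89\gamma I$, the multipliers $YW^{1/2}H_{11}^{-1}$ and $H_{11}^{-1}W^{1/2}Z^T$ have norm at most $\sqrt{\gamma/8}<2/5$. Block elimination thus turns $H$ into $\diag(H_{11},H/H_{11})$ by a left and a right factor of norm at most $7/5$. As $(7/5)^2<2$,
\begin{equation}\label{schur}
\sigma_{r+1}(H)\ge\tfrac12\min\big\{\tfrac89\gamma,\ \|H/H_{11}\|\big\}.
\end{equation}

(a) The midpoint of $\Phi(Y,Z)$ and $A^*$ has Schur complement
\[
\Big(\frac12-\frac14\cdot\frac{1-\rho^2}{1-\rho^2/2}\Big)YZ^T,
\]
whose norm is at least $\frac14\|YZ^T\|$. If $y,z$ are the first rows of $Y,Z$, then
\[
\|YZ^T\|\ge\langle y,z\rangle=\Big\|\frac{y+z}2\Big\|^2-\Big\|\frac{y-z}2\Big\|^2\ge\frac{\rho^2}4-\frac{\rho^2}{16}=\frac{\gamma^2}{48}.
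\]
Now (a) follows from \eqref{schur}.

(b) Let $\mathcal E\subseteq\Omega$ be a nonempty set whose image under $\Phi$ is $\delta$-flat. We bound the volume of its closed convex hull $\bar{\mathcal E}$. The midpoint of $\Phi(Y,Z)$ and $\Phi(Y',Z')$ has Schur complement $\frac14(Y-Y')(Z-Z')^T$. Since $2\delta<\frac89\gamma$, \eqref{schur} gives
\[
\|(Y-Y')(Z-Z')^T\|\le8\delta\qquad\text{for }(Y,Z),(Y',Z')\in\mathcal E .
\]
This matrix has rank at most $k$. Hence the quadratic form $q(Y,Z)=\tr(YZ^T)$ satisfies $|q(a-a')|\le8k\delta$ for all $a,a'\in\mathcal E$.

Let $J(Y,Z)=(Z,Y)$. This is an orthogonal map of $\R^{2D}$, and $q(a)=\frac12\langle a,Ja\rangle$. For $a,a',b,b'\in\mathcal E$,
\[
|\langle a-a',J(b-b')\rangle|=|q(a-b')+q(a'-b)-q(a-b)-q(a'-b')|\le32k\delta .
\]
By bilinearity, the symmetric compact convex set $K=\frac12(\bar{\mathcal E}-\bar{\mathcal E})$ satisfies $JK\subseteq8k\delta\,K^\circ$, where $K^\circ$ is its polar. If $K$ has interior points, the Blaschke--Santal\'o inequality \cite{Sch} states that $\vol K\cdot\vol K^\circ\le(\pi^D/D!)^2$, and so $(\vol K)^2\le(8k\delta)^{2D}(\pi^D/D!)^2$. The last bound is trivial if $K$ has no interior points. The Brunn--Minkowski inequality gives $\vol\bar{\mathcal E}\le\vol K$. Using $D!\ge(D/e)^D$, we obtain
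\begin{equation}\label{volE}
\vol\bar{\mathcal E}\le(8\pi e\,\delta/l)^D .
\end{equation}

It remains to bound $\vol\Omega$ from below. A standard Gaussian $(m-r)\times r$ matrix has expected norm at most $\sqrt{m-r}+\sqrt r\le2\sqrt l$ \cite{DS}. It therefore lies in the ball of radius $4\sqrt l$ with probability at least $1/2$. Its density is at most $(2\pi)^{-D/2}$, so this ball has volume at least $\frac12(2\pi)^{D/2}$. Since $\Omega$ is a product of two balls of radius $\rho/4$,
\begin{equation}\label{volO}
\vol\Omega\ge\frac14\Big(\frac{\pi\rho^2}{128\,l}\Big)^D\ge\Big(\frac{\pi\rho^2}{512\,l}\Big)^D .
\end{equation}
A cover of $\mathcal S$ pulls back to a cover of $\Omega$. By \eqref{volE} and \eqref{volO}, it has at least $\big(\rho^2/(2^{12}e\delta)\big)^D$ members. This proves (b), because $\rho^2=\gamma^2/9$ and $9e<32$.
\end{proof}

We can now combine the two lemmas.

\begin{proof}[Proof of Theorem \ref{main}]
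Write $F^*=F(A^*)$ and take $\mathcal S$ from Lemma \ref{patch}. By (M2), $f\ge F^*-\eta$ everywhere. By (M2) and (H2),
\begin{equation}\label{nearrank}
f(z)<F^*+\Delta-\eta\quad\Longrightarrow\quad\sigma_{r+1}(\Pi z)\le\eps .
\end{equation}
For each $A\in\mathcal S$, (M1) and (H3) provide a point $y_A$ with
\[
\|\Pi y_A-A\|\le\eps,\qquad f(y_A)\le F^*+\Delta/4+\eta .
\]
Choose a base $x_A$ of $y_A$. It is a local minimizer of $f$.

Partition $\mathcal S$ according to the value of $\supp_g(x_A)$. If $A,A'$ are in the same class, then Lemma \ref{base}(b) and $\eta<\Delta/8$ give
\[
f\Big(\frac{y_A+y_{A'}}2\Big)\le F^*+\frac\Delta2+3\eta<F^*+\Delta-\eta .
\]
Singular values are $1$-Lipschitz, so \eqref{nearrank} yields $\sigma_{r+1}\big(\frac{A+A'}2\big)\le2\eps$. Every class is thus $2\eps$-flat, and Lemma \ref{patch}(b) gives the asserted number of supports. There are at most $2^M$ supports, which gives the bound on $M$.

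Finally, Lemma \ref{base}(b) with $y'=x'=x_A$ shows that $f\big(\frac{y_A+x_A}2\big)\le f(y_A)$. Hence $\sigma_{r+1}\big(\frac{A+\Pi x_A}2\big)\le2\eps$ by \eqref{nearrank}. Comparing this with Lemma \ref{patch}(a), we get
\[
\|\Pi x_A-A^*\|\ge\gamma^2/192-4\eps\ge\gamma^2/200 .\qedhere
\]
\end{proof}

The numerical constant in the theorem does not depend on the dimensions, so the bound is useful at a fixed accuracy as well.

\begin{example}
Let $r=\lfloor m/2\rfloor$, let $B$ have $r$ singular values equal to one and the others zero, and let
\[
F_1(A)=2m\max\{0,\|A-B\|-\tfrac12\}.
\]
If $\rank A<r$, then $\|A-B\|\ge1$ and $F(A)\ge m$, while $F(B)=r$. So (H1)--(H3) hold with $A^*=B$ and $\gamma=\Delta=1$. Every $\ell_0$ composite $(2^{-19},1/9)$-model has at least $2^{\fm}$ local minimizers with distinct supports, and it needs $M\ge\fm$ convex kernels. The exact formula $\rank A=\|\sigma(A)\|_0$ has only $m$ components.
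\end{example}

\emph{Remark.}
Suppose that $F_1$ is continuous and $A^*$ is the only global minimizer. By compactness, there is a $\kappa>0$ such that $F\ge F^*+\kappa$ at distance at least $\gamma^2/201$ from $A^*$. By (M1) and (M2), each local minimizer counted in Theorem \ref{main} satisfies $f(x)\ge\min f+\kappa-2\eta$. For $\eta\le\kappa/4$, all of them miss the optimal value by an amount that does not shrink with $\eps$.

\emph{Remark.}
The use of midpoints as an obstruction comes from \cite{LVZ}, and area bounds for pieces that approximate an indefinite quadratic function in the plane appear in \cite{Pott}. Lemma \ref{patch} makes the nonrepresentability result of \cite{LVZ} quantitative. Suppose that a mixed-integer convex formulation with $t$ integer variables projects onto a set within Hausdorff distance $\eps\le2^{-18}$ of $\mathcal R_r$. Choose for each $A\in\mathcal R_r$ a feasible point whose projection is within $\eps$ of $A$. As in \cite{LVZ}, group the matrices by the parities of the integer coordinates of these points. Two points with equal parities have a feasible midpoint, so the groups are $2\eps$-flat. The lemma with $\gamma=1$ gives $t\ge r(m-r)(\log_2(1/\eps)-18)$.

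\section{An $\ell_0$ composite penalty that attains the worst-case order}\label{upper}

In this section $C(m,n)$ denotes a constant, not always the same, that depends only on $m$ and $n$. For $0<r<m$, put
\[
\nu_r:=s(m-s),\qquad\text{where } s=\min\{r,\lfloor m/2\rfloor\}.
\]
Thus $\nu_r\le\fm$, and $\nu_r=r(m-r)$ for $r\le\lceil m/2\rceil$.

\begin{theorem}\label{construct}
Let $0<\eps\le1$. There are an integer $c$ and a continuous map $g$ on $\R^{m\times n}$ with convex kernels such that $h:=\|g(\cdot)\|_0-c+\delta_\B$ has the following properties.
\begin{itemize}
\item[\rm(a)] $h\ge\rank$, and every $A\in\B$ is within distance $\eps$ of some $A'$ with $h(A')\le\rank A$.
\item[\rm(b)] For $0<r<m$, at most $C(m,n)\,\eps^{-\nu_r}$ supports occur on $\{h=r\}$.
\item[\rm(c)] If $F_1$ is convex, and $\lambda$-Lipschitz on $\B$, then $f=F_1+h$ with $\Pi=\mathrm{id}$ is an $\ell_0$ composite $(\eps,\lambda\eps)$-model of $F$, and all its critical points are local minimizers. If $F_1$ is strictly convex, there are at most $C(m,n)\,\eps^{-\fm}$ local minimizers.
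\end{itemize}
\end{theorem}

We will approximate the matrices of each rank by \emph{pairwise disjoint} convex sets and use these as kernels. The obvious sets $\{A:\operatorname{range}A\subseteq U\}$ meet in matrices of lower rank. We avoid this by using convex sets on which the column space is exactly constant. They come from Gaussian elimination with a rounded triangular factor, and the next lemma does the rounding.

Let $\tau\le1$ be a power of two. Let $\mathcal D_r$ be the set of vectors $d$ whose entries are powers of two with
\[
1\ge d_1\ge\dots\ge d_r\ge d_{r+1}=\dots=d_m=\tau .
\]

\begin{lemma}\label{net}
Let $0<r<m$ and $0<\beta\le1/(2m)$. There is a set $\mathcal L_r$ of unit lower triangular $m\times m$ matrices with entries in $[-2,2]$, of size at most $C\tau^{-\nu_r}$ with $C=C(m,\beta)$, that has the following property. For every $d\in\mathcal D_r$, every unit lower triangular $L$ with entries in $[-1,1]$ can be written as
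\[
L=L'(I+E),\qquad L'\in\mathcal L_r,\quad E\text{ strictly lower triangular},\quad|E_{ij}|\le\beta d_i/d_j .
\]
\end{lemma}

\begin{proof}
Fix $d$. The equation $L=L'(I+E)$ says that
\[
L'_{ij}+E_{ij}=L_{ij}-\sum_{j<k<i}L'_{ik}E_{kj}\qquad(i>j).
\]
We solve it one subdiagonal at a time, in increasing order of $i-j$. The right side then involves only entries that have been chosen already. We may take for $L'_{ij}$ any point of the closed interval $I_{ij}$ that is centred at the right side and has radius $\beta d_i/d_j\le\beta$. This choice determines $E_{ij}$. By induction $I_{ij}\subseteq[-2,2]$, since $1+2(m-2)\beta+\beta\le2$.

Let $\mu=(m+1)/2$. If neither $i$ nor $j$ equals $\mu$, which is always the case for even $m$, choose $L'_{ij}$ in the grid $(\beta d_i/d_j)\mathbb Z\cap[-2,2]$. This grid has at most $5d_j/(\beta d_i)$ points.

For odd $m$, the remaining positions form the pairs $(\mu,\mu-t)$, $(\mu+t,\mu)$ with $1\le t<\mu$. Both positions of a pair lie on the same subdiagonal, and we choose their entries together. The rectangle $I_{\mu,\mu-t}\times I_{\mu+t,\mu}$ has area
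\[
\alpha_t=4\beta^2d_{\mu+t}/d_{\mu-t}\le1,
\]
which does not involve $d_\mu$. For each $0<\alpha\le1$ there is a set of $O(1/\alpha)$ points in $[-2,2]^2$ that meets every closed axis-parallel subrectangle of area $\alpha$. To see this, use the van der Corput--Hammersley set \cite{Mat} of the $2^a$ points with binary expansions $(0.b_1\dots b_a,\ 0.b_a\dots b_1)$. It meets every dyadic rectangle of area $2^{-a}$ in the unit square, and every axis-parallel rectangle there contains a dyadic one with at least $1/16$ of its area. Rescaling gives the required set. We choose the pair of entries from the set belonging to $\alpha_t$.

For every $L$, the matrix $L'$ thus lies in a set $\mathcal L(d)$ that depends only on the coordinates $d_i$ with $i\ne\mu$, and
\[
|\mathcal L(d)|\le C\prod_{i>j}\frac{d_j}{d_i}=C\prod_{i\ne\mu}d_i^{\,m+1-2i}.
\]
Let $\mathcal L_r$ be the union of these sets. To bound its size, sum the last product over the coordinates $d_i$, $i\neq\mu$, separately. Put $s=\min\{r,\lfloor m/2\rfloor\}$. For $i\le s$ the exponent is positive, and the geometric sum is at most $2$. For $i>s$ with $i\ne\mu$, either $d_i=\tau$ is fixed or the exponent is negative, so the sum is at most $2\tau^{m+1-2i}$. Since $\sum_{i>s}(m+1-2i)=-s(m-s)$, we get $|\mathcal L_r|\le2^mC\tau^{-\nu_r}$.
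\end{proof}

\begin{lemma}\label{pieces}
Let $0<\eps\le1$. For $0<r<m$ there are families $\mathcal P_r$ of at most $C(m,n)\,\eps^{-\nu_r}$ closed convex sets such that
\begin{itemize}
\item[\rm(a)] all matrices in one member of $\mathcal P_r$ have the same column space, of dimension $r$;
\item[\rm(b)] every $A\in\mathcal R_{m-1}$ is within distance $\eps$ of $0$ or of a member of some $\mathcal P_r$ with $r\le\rank A$.
\end{itemize}
\end{lemma}

\begin{proof}
Consider square matrices of order at most $m$ with unit diagonal, entries in $[-3,3]$ above it, and entries in $[-2\theta,2\theta]$ below it. For $\theta=0$ their determinant is one. By uniform continuity we can fix $\theta=\theta(m)\in(0,\frac12]$ so that all of them are nonsingular. Put $\beta=\theta/(m2^m)$, and let $\tau$ be the largest power of two with
\begin{equation}\label{tau}
2m\sqrt{mn}\,(2^m+1)\,\tau\le\eps .
\end{equation}

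Let $\mathcal T_r$ be the polyhedron of matrices $T\in\R^{m\times n}$ whose last $m-r$ rows vanish and which satisfy, for $i\le r$,
\[
T_{ii}\ge\tau/2,\qquad|T_{ij}|\le2\theta\,T_{ii}\ \ (j<i),\qquad|T_{ij}|\le3T_{ii}\ \ (j>i).
\]
By the choice of $\theta$, the leading $r\times r$ block of each $T\in\mathcal T_r$ is nonsingular. For $L'\in\mathcal L_r$, the column space of every matrix in $L'\mathcal T_r$ is therefore the span of the first $r$ columns of $L'$. Let $\mathcal P_r$ consist of the sets $L'\mathcal T_r$ and their images under row permutations, column permutations and sign changes of columns. Then (a) holds, and Lemma \ref{net} bounds the size of $\mathcal P_r$.

Let $A\in\mathcal R_{m-1}$. After such permutations and sign changes, Gaussian elimination with complete pivoting \cite{Wil} gives
\[
A=L\diag(p_1,\dots,p_m)R,\qquad 0\le p_1\le1,\quad0\le p_{i+1}\le2p_i .
\]
Here $L$ is unit lower triangular, $R\in\R^{m\times n}$ is unit upper trapezoidal, and both have entries in $[-1,1]$. The number of nonzero $p_i$ is $\rank A$.

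If $p_1<\tau$, then all entries of $A$ are smaller than $\tau$ in absolute value, and $\|A\|\le\eps$. Otherwise let $r$ be the largest index with $p_1,\dots,p_r\ge\tau$, so that $r\le\rank A$. For $i\le r$ let $d_i$ be the largest power of two not exceeding $\min_{j\le i}p_j$, and for $i>r$ let $d_i=\tau$. Then $d\in\mathcal D_r$, and
\[
p_i\le2^md_i\ \text{ for all }i,\qquad \tau\le d_i\le p_i\ \text{ for }i\le r .
\]
Lemma \ref{net} gives $A=L'T$ with $T=(I+E)\diag(p)R$. We have
\[
|T_{ij}-p_iR_{ij}|\le\sum_{k<i}|E_{ik}|\,p_k\le m2^m\beta d_i=\theta d_i .
\]
For $i\le r$ it follows that $T_{ii}\ge p_i/2$, that $|T_{ij}|\le\theta p_i$ for $j<i$, and that $|T_{ij}|\le\frac32p_i$ for $j>i$. So the first $r$ rows of $T$ satisfy the inequalities defining $\mathcal T_r$. The entries of the other rows are at most $(2^m+1)\tau$ in absolute value. Replacing these rows by zero gives a matrix $T'\in\mathcal T_r$. Since $\|L'\|\le2m$, \eqref{tau} shows that $\|A-L'T'\|\le\eps$.
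\end{proof}

It remains to separate the sets and to count with them.

\begin{proof}[Proof of Theorem \ref{construct}]
Apply Lemma \ref{pieces} with $\eps/3$, intersect all the sets with $\B$, and discard the empty ones. For $A\in\mathcal R_{m-1}$, every matrix within $\eps/3$ of $(1-\eps/3)A$ lies in $\B$. Hence part (b) of the lemma now holds with distance $2\eps/3$.

Next multiply each set on the left by its own orthogonal matrix $O$ with $\|O-I\|\le\eps/3$. A subspace of dimension $0<r<m$ has infinitely many images under such matrices. We can therefore arrange that the sets have pairwise different column spaces. They are then pairwise disjoint compact convex subsets of $\B\setminus\{0\}$, and part (b) of the lemma holds with distance $\eps$. We keep the names $\mathcal P_r$ and add $\mathcal P_0=\{\{0\}\}$.

For each $0\le r<m$ and each $P\in\mathcal P_r$, let $g$ have $m-r$ components equal to $\operatorname{dist}(\cdot,P)$. Let $M$ be the total number of components and $c=M-m$. Because the sets are disjoint, $h=r$ on every member of $\mathcal P_r$, and $h=m$ on the rest of $\B$. This proves (a). The support of $g$ is constant on each set and on the rest of $\B$, which proves (b).

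For (c), property (a) gives (M1) with $\eta=\lambda\eps$, and it gives (M2) with $A=x$. Every critical point of $f$ is a local minimizer by \cite[Theorem 3.1]{FW}, applied with $f_1=F_1-c$. A local minimizer with support $\omega$ is a local, and hence global, solution of $(\mathrm Q_\omega)$, because the penalty is at most $|\omega|$ on the feasible set. For strictly convex $F_1$ this solution is unique. So there are no more local minimizers than supports.
\end{proof}

\begin{example}
Let $F_1(A)=\alpha\|A-B\|_F^2$, where $B$ has $m$ distinct singular values in $(0,1)$. Let $r=\lfloor m/2\rfloor$ and suppose that
\[
\alpha\,\sigma_r(B)^2>1>\alpha\,\sigma_{r+1}(B)^2 .
\]
This is the type of loss used in \cite[Example 4.4]{FW}. The critical points of $F$ in the interior of $\B$ are the $2^m$ subsums of the singular value decomposition of $B$ \cite{HS}. The unique global minimizer is the truncation of rank $r$. Let $\lambda$ be a Lipschitz constant of $F_1$ on $\B$. By Theorems \ref{main} and \ref{construct}, the least number of local minimizers of an $\ell_0$ composite $(\eps,\lambda\eps)$-model of $F$ is
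\[
\Theta\big(\eps^{-\fm}\big)\qquad\text{as }\eps\to0 .
\]
For $2\times2$ matrices, removing the one non-minimizing critical point among these four costs $\Theta(1/\eps)$ local minimizers.
\end{example}

The map $g$ above has many components. With auxiliary variables, the bound on $M$ in Theorem \ref{main} is also attained at $r=\lfloor m/2\rfloor$, up to terms of lower order as $\eps\to0$. The construction uses the familiar device of labelling the members of a union by short binary words \cite{VN}.

\begin{proposition}\label{lifted}
Let $0<\eps\le1$. There are a compact convex set $X\subseteq\B\times\R^M$ and an integer $k$ such that $h(A,z)=\|z\|_0-k+\delta_X(A,z)$, with $\Pi(A,z)=A$, is an $(\eps,0)$-model of the rank. For $0<r<m$, the set $\{h=r\}$ is a disjoint union of at most $(C/\eps)^{r(m-r)}$ compact convex sets, and
\[
M\le\fm\log_2(1/\eps)+O\big(m^2+m\log\log(4/\eps)\big).
\]
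Both $C$ and the implied constant are absolute.
\end{proposition}

\begin{proof}
Let $P_U$ denote the orthogonal projection onto a subspace $U\subseteq\R^m$. By Szarek's covering estimate for Grassmannians \cite[Theorem 8]{Sz}, there is a set $\mathcal U_r$ of at most $(C/\eps)^{r(m-r)}$ subspaces of dimension $r$ such that every subspace $V$ of dimension $r$ has $\|P_U-P_V\|\le\eps$ for some $U\in\mathcal U_r$. We include the trivial cases $r=0$ and $r=m$, and put $\Lambda=\log_2\sum_r|\mathcal U_r|$. Then $\Lambda\le\fm\log_2(1/\eps)+O(m^2)$.

The greedy Gilbert--Varshamov choice yields at least
\[
\binom{2k}{k}\Big/\sum_{j<m}\binom kj^2\ \ge\ \frac{4^k}{(2k+1)^{2m}}
\]
subsets of size $k$ in $\{1,\dots,2k\}$, any two of which have a union of size at least $k+m$. This number exceeds $2^\Lambda$ for some $k$ with $2k=\Lambda+O(m\log(m+\Lambda))$. Give each $U$ its own subset. Let $z_U$ be the indicator vector of this subset, followed by $\dim U$ ones and $m-\dim U$ zeros. Then $M=2k+m$ obeys the stated bound.

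Let $X$ be the convex hull of the sets $X_U=\{A\in\B:P_UA=A\}\times\{z_U\}$. On $X_U$ we have $h=\dim U\ge\rank A$. Any other point of $X$ is a convex combination with positive weight on two different sets $X_U$, and so $h\ge m$ there. This proves (M2) and the description of $\{h=r\}$. For (M1), choose $U$ close to the column space of $A$ and take the point $(P_UA,z_U)$.
\end{proof}

\section{Integer-valued penalties beyond the $\ell_0$ composite form}\label{beyond}

Theorem \ref{main} uses the form \eqref{model}. One might hope that a wider class of penalties still has the property proved in \cite{FW} and approximates the rank more cheaply. We exclude this for penalties that, like the rank and $\|g(\cdot)\|_0$, take integer values.

\begin{theorem}\label{general}
Let $h:\R^N\to\mathbb Z\cup\{+\infty\}$ be lsc and level-bounded, and let $(h,\Pi)$ be an $(\eps,0)$-model of the rank. Assume that, for every linear function $\ell$, all critical points of $\ell+h$ are local minimizers.

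Let $F_1$ be convex, and $\lambda$-Lipschitz on $2\B$. Let $0<r<m$, and suppose that $\gamma:=(v_{r-1}-v_r)/\lambda>0$ and $0<\eps\le2^{-18}\gamma^2$. Then the set of local minimizers of $F_1\circ\Pi+h$ at which $h=r$ has at least $(2^{-18}\gamma^2/\eps)^{r(m-r)}$ connected components.
\end{theorem}

The proof needs a substitute for Lemma \ref{base}. A set is \emph{locally convex} if it meets some ball around each of its points in a convex set. We write $N_S$ for the limiting normal cone of $S$.

\begin{lemma}\label{locconv}
Let $S\subseteq\R^N$ be locally closed. Suppose that, for all $x\in S$ and $u\in N_S(x)$, the point $x$ is a local maximizer of $\langle u,\cdot\rangle$ on $S$. Then $S$ is locally convex.
\end{lemma}

\begin{proof}
We use induction on $N$, the case $N=0$ being trivial. Fix $\bar x\in S$. By hypothesis every limiting normal is a regular normal, so $N_S(\bar x)$ is a closed convex cone.

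Suppose that this cone contains $\pm u$ with $u\neq0$. Then a neighbourhood of $\bar x$ in $S$ lies in a hyperplane. Limiting normals relative to the hyperplane are also limiting normals in $\R^N$, so the induction hypothesis applies.

Otherwise the cone is pointed. By Rockafellar's theorem on epi-Lipschitzian sets \cite{Rock}, either $\bar x$ is an interior point, or $S$ coincides near $\bar x$, in suitable linear coordinates, with the epigraph of a Lipschitz function $\varphi$. Only the second case needs an argument. Restrict $\varphi$ to a small open ball. At each point $a$ it has a limiting subgradient $\xi$, and $(\xi,-1)$ is normal to the epigraph \cite[Theorems 9.13 and 8.9]{RW}. The hypothesis gives
\[
\varphi(a')\ge\varphi(a)+\langle\xi,a'-a\rangle\qquad\text{for all $a'$ near $a$}.
\]
If $\varphi$ were not convex, then on some segment its difference from the chord would have a positive maximum. Take the maximizer closest to one endpoint. It is interior to the segment, and the displayed inequality forces the difference to be constant near it. This contradicts its choice. Hence $\varphi$ is convex on the ball.
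\end{proof}

\begin{proof}[Proof of Theorem \ref{general}]
Let $S_r=\{h=r\}$, which is locally closed. Near a point $x\in S_r$, every point outside $S_r$ has $h\ge r+1$. Hence the regular subgradients of $h$ at $x$ are the regular normals to $S_r$. Any sequence along which $h$ tends to $r$ eventually lies in $S_r$, so $\partial h(x)=N_{S_r}(x)$. For $u\in N_{S_r}(x)$, the point $x$ is critical for $h-\langle u,\cdot\rangle$, and is thus a local maximizer of $\langle u,\cdot\rangle$ on $S_r$. By Lemma \ref{locconv}, $S_r$ is locally convex.

Let $A^*$ minimize $F_1$ on $\mathcal R_r$. Deleting its $r$th singular value gives $v_{r-1}\le v_r+\lambda\sigma_r(A^*)$, so $\gamma\le\sigma_r(A^*)\le1$. Put
\[
t=v_r+\tfrac34\lambda\gamma,\qquad K=\{x:h(x)\le r,\ F_1(\Pi x)\le t\}.
\]
The set $K$ is compact. If $h(x)\le r-1$, then (M2) gives $F_1(\Pi x)\ge v_{r-1}-\lambda\eps>t$. So $K$ is the intersection of $S_r$ with a convex set, and it is locally convex. Its connected components are therefore compact and open in $K$. They are convex by the Tietze--Nakajima theorem, which states that a closed, connected, locally convex subset of $\R^N$ is convex \cite{Tietze,Nak}.

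Take $\mathcal S$ from Lemma \ref{patch}. For $A\in\mathcal S$, (M1) provides $y_A$ with $h(y_A)\le r$ and $\|\Pi y_A-A\|\le\eps$. Since $F_1(\Pi y_A)\le v_r+\lambda(\gamma/2+\eps)<t$, we have $y_A\in K$. If $y_A$ and $y_{A'}$ lie in the same component, so does their midpoint, and (M2) gives $\sigma_{r+1}\big(\frac{A+A'}2\big)\le2\eps$. By Lemma \ref{patch}(b), $K$ has at least $(2^{-18}\gamma^2/\eps)^{r(m-r)}$ components.

Let $Z$ be the set of local minimizers in the statement, and let $P$ be a component of $K$. It suffices to show that $Z\cap P$ is nonempty, closed and open in $Z$. It is closed because $P$ is compact.

Let $x$ minimize $F_1\circ\Pi$ on $P$. A nearby point $y$ either lies in $P$, or lies in $S_r$ and has $F_1(\Pi y)>t$, or has $h(y)\ge r+1$. In each case its objective value is at least that of $x$, in the last case by continuity of $F_1$. So $x\in Z\cap P$.

Finally, let $x\in Z\cap P$ be arbitrary. Choose an open ball $V$ around $x$ such that $S_r\cap V$ is convex and $K\cap V\subseteq P$. Every point of $Z\cap V$ minimizes the convex function $F_1\circ\Pi$ on $S_r\cap V$. It thus has the same value as $x$, and so belongs to $K\cap V\subseteq P$. Hence $Z\cap P$ is open in $Z$.
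\end{proof}

\emph{Remark.}
The exponent $r(m-r)$ in Theorem \ref{general} is optimal for every $r$. The penalty of Proposition \ref{lifted} satisfies the hypotheses by \cite[Theorem 3.1]{FW}, and each convex piece of $\{h=r\}$ contributes exactly one component. For $r\le\lceil m/2\rceil$, Theorem \ref{construct} attains the same exponent without auxiliary variables.

\section{Conclusion}

On the unit ball, rank minimization with a convex loss can be approximated to any accuracy by problems whose critical points are all local minimizers. For fixed dimensions and strictly convex losses, the best $\ell_0$ composite approximation has $\Theta(\eps^{-\fm})$ local minimizers in the worst case. The wider class of integer-valued penalties in Section \ref{beyond} does not improve this order. For models without auxiliary variables, we have not determined the least number of kernels, or the least number of local minimizers at a single penalty value $r$ with $\lceil m/2\rceil<r<m$.

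\end{document}
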